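# The minimax regret of assortment optimization under the capacitated MNL model for every revenue vector

Claude

*Autonomous unpublished manuscript*

**Keywords:** Assortment optimization, Minimax regret, Multinomial logit model, Revenue-dependent bounds

## Abstract

We study a seller who offers at most $K$ out of $N$ products to each of $T$ customers, whose choices follow a multinomial logit model with unknown parameters. Peeters and den Boer showed that, if $K<N/2$, every policy has regret at least $c_1\sqrt{NT}$, where $c_1>0$ depends on the product revenues and on $K/N$. This does not determine how hard the problem is for a given list of revenues. We determine the minimax regret up to universal constant factors, for every revenue vector and all $K$, $N$ and $T$, with no bound on the preference parameters. The rate is an explicit function of the sorted revenues. It identifies exactly when $\sqrt{NT}$ is the correct order, and it shows that decaying revenues can remove the dependence on $N$ altogether.

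## 1. Introduction

This paper asks how the known product revenues affect the cost of learning an optimal assortment under the capacitated multinomial logit (MNL) model. We write $N$ for the number of products, $K$ for the capacity and $T$ for the horizon.

The policies of Agrawal *et al.* [1,2] have regret of order $\sqrt{NT}$, up to logarithms, when no product is more attractive than the no-purchase option. Saha and Gaillard [10] relax this assumption. Chen and Wang [5] prove a lower bound of order $\sqrt{NT}$ for equal revenues and $K\le N/4$, and ask what happens when $K\ge N/2$. Without a capacity constraint, Chen, Wang and Zhou [6] show that the worst case over all revenues is of order $\sqrt T$. Later work treats contextual models, where Lee and Oh [7] separate equal from worst-case revenues, and position effects, where the lower bound of Chen *et al.* [4] again uses equal revenues.

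The work closest to ours is that of Peeters and den Boer [8]. For any given revenue vector, $K<N/2$ and $T\ge N$, they prove the lower bound $c_1\sqrt{NT}$. Their constant is at most of order $\underline w^{7/2}(1-2K/N)^2K/N$, where $\underline w$ is the smallest revenue. The ratio between the known upper and lower bounds can therefore be arbitrarily large, and a single cheap product suffices to make it so.

We close this gap. For every revenue vector, capacity and horizon, we prove a lower bound and construct a policy that attains it within a universal factor. For $K\le N/2$ and $T\ge N$, our theorem improves the constant of [8] to order $\underline w$, which is the best possible dependence on $\underline w$. It also shows that $\sqrt{NT}$ can be far from the truth. If the $i$th largest revenue is $i^{-\alpha}$, then the minimax regret is of order $N^{1/2-\alpha}\sqrt T$ for $\alpha<1/2$, and of order $\sqrt T$ for $\alpha\ge1/2$.

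## 2. Model and main result

The products in $[N]:=\{1,\dots,N\}$ have known revenues, which we sort and scale so that
$$1=w_1\ge w_2\ge\dots\ge w_N>0.$$
The preference vector $v\in[0,\infty)^N$ is unknown. Fix $K\in[N]$, let $\mathcal A_K:=\{S\subseteq[N]:|S|\le K\}$, and put $v_0:=1$, $w_0:=0$ and $V(S):=\sum_{i\in S}v_i$.

In period $t$, a policy $\pi$ chooses $S_t\in\mathcal A_K$, possibly at random, using the earlier observations. It may depend on $w$, $K$ and $T$. The customer then chooses $Y_t=i\in S_t\cup\{0\}$ with probability $v_i/(1+V(S_t))$. The expected revenue of $S$ and the optimal revenue are
$$r(S):=\frac{\sum_{i\in S}v_iw_i}{1+V(S)},\qquad \theta:=\max_{S\in\mathcal A_K}r(S),$$
where the dependence on $v$ is suppressed. The regret and the minimax regret are
$$\Delta_\pi(T,v):=\sum_{t=1}^T\mathbb E^\pi_v[\theta-r(S_t)],\qquad \Delta^*(T):=\inf_\pi\ \sup_{v\in[0,\infty)^N}\Delta_\pi(T,v).$$

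The rate has two parts. The first is the cost of deciding which revenues are too low to be worth offering. It is governed by
$$g:=\max_{i\in[N]}w_i(1-w_i).$$
The second is the cost of choosing $K$ products among the $m$ with the highest revenues. For $K<m\le N$ and a horizon $n\in\mathbb N$, let
$$d:=\min\{K,m-K\},\qquad \epsilon_i:=\sqrt{\frac{Kw_i}{nw_m}}\quad(i\in[m]),$$
$$\beta:=\begin{cases}\displaystyle\max_{d<i\le m}\epsilon_i\sqrt{\log(ei/d)},&\text{if }m\le 2K,\\[2mm] \displaystyle\Big(\frac1K\sum_{K<i\le m}\epsilon_i^2\Big)^{1/2},&\text{if }m>2K,\end{cases}$$
and
$$\Gamma:=\sum_{i=1}^d\min\{1,\epsilon_i\}+d\min\{1,\beta\},\qquad \Psi_m(n):=\frac{nw_m}{K}\,\Gamma .$$
Finally, let $\Psi(n):=\max_{K<m\le N}\Psi_m(n)$, with $\Psi(n):=0$ if $K=N$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $1\le K\le N$, all $T\ge1$ and all revenue vectors,*
$$c\,\Phi(T)\le\Delta^*(T)\le C\,\Phi(T),\qquad\text{where}\quad \Phi(T):=\min\{gT,\sqrt{gT}\}+\Psi(T).$$

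From now on, $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We have not tried to optimize them.

**Corollary 1.** *Let $K<N\le T$.*

*(i) For every revenue vector,*
$$c\sqrt T\max_{m>K}\frac{w_m(m-K)}{\sqrt m}\le\Delta^*(T)\le C\sqrt{T\Big(1+\max_{m>K}w_m(m-K)\Big)}.$$
*Thus, along any sequence of problems with $N\to\infty$, the minimax regret is of order $\sqrt{NT}$ if and only if $\max_{m>K}w_m(m-K)$ is of order $N$.*

*(ii) If $K\le N/2$, then $\Delta^*(T)\ge c\,w_N\sqrt{NT}$. If in addition $w_2=\dots=w_N\ge1/N$, then $\Delta^*(T)\asymp w_N\sqrt{NT}$.*

*(iii) If $K\le N/2$ and $w_i=i^{-\alpha}$ with $\alpha\ge0$, then $\Delta^*(T)$ is of order $N^{\max\{1/2-\alpha,\,0\}}\sqrt T$, with constants depending only on $\alpha$.*

## 3. Proof of Theorem 1

### 3.1. Proof outline

There are six steps. Steps 1 and 2 prove the two parts of the lower bound. Step 3 associates a linear selection problem with each guess $y$ of the optimal revenue, and Step 4 solves that problem at cost $C\Psi$. Step 5 turns the resulting rule into a test of the guess. Step 6 combines these tests into a policy.

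We repeatedly use the standard linearization (see, e.g., [9])
$$r(S)-y=\frac{\sum_{i\in S}v_i(w_i-y)-y}{1+V(S)}.\tag{3.1}$$

Several other ideas come from earlier work. Step 2 uses the form of the baseline preference vector in [8] and, like [5,8], compares instances that differ in one product. The epochs in Step 4 are due to Agrawal *et al.* [2], and the horizon-dependent confidence widths are in the spirit of Audibert and Bubeck [3]. Chen, Wang and Zhou [6] search for $\theta$ by comparing realized revenue with a guess at adaptive confidence levels. They also prove a two-point lower bound. The distinction between $m\le2K$ and $m>2K$ parallels the one for linear semi-bandits with a common reward scale [12]. Unequal variances have been studied for the identification of the best arms in [11].

The main new ingredients are priors and confidence widths matched to the whole revenue vector, a selection guarantee that holds at every scale of $v$, and a search whose cost is governed by $g$.

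### 3.2. Step 1: A lower bound from two products

**Lemma 1.** $\Delta^*(T)\ge\frac1{32}\min\{gT,\sqrt{gT}\}$.

*Proof.* Assume $g>0$, and choose $j\ne1$ with $w_j(1-w_j)=g$. Let
$$\eta:=\tfrac18\min\{g,\sqrt{g/T}\},\qquad p_\pm:=w_j\pm\eta\in(0,1).$$
Consider the two instances with $v_1=p_\pm/(1-p_\pm)$, $v_j=M$, and all other preferences zero. The regret of a fixed policy is continuous in the choice probabilities, so we may let $M\to\infty$.

In the limit, an assortment containing $j$ sells $j$ with certainty. An assortment containing $1$ but not $j$ sells product $1$ with probability $p_\pm$, and the others sell nothing. Offering $j$ therefore costs $\eta$ in the plus instance, and omitting $j$ costs at least $\eta$ in the minus instance.

The Kullback–Leibler (KL) divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. Since $p_-(1-p_-)\ge g-\eta$, the chain rule shows that the laws of the history satisfy
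$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{4\eta^2T}{g-\eta}\le\frac1{14}.$$
By Pinsker's inequality, $\mathbb P_+(j\in S_t)+\mathbb P_-(j\notin S_t)\ge1/2$ for every $t$. The two regrets thus sum to at least $\eta T/2$. ∎

### 3.3. Step 2: A lower bound from the capacity constraint

**Lemma 2.** *For every $K<m\le N$, we have $\Delta^*(T)\ge c\,\Psi_m(T)$.*

*Proof.* Fix a policy, and use the notation of Section 2 with $n=T$. Let $s:=w_m/25$. For $\xi\in[-\frac12,\frac12]^m$, define
$$v_i^0:=\frac{s}{K(w_i-s)},\qquad v_i:=v_i^0(1+\xi_i)\quad(i\le m),$$
and set $v_i:=0$ for $i>m$. Then $v_i^0\le1/(24T\epsilon_i^2)\le1/(24K)$, so $V(S)\le1/16$ for all $S\in\mathcal A_K$.

Write $\xi(S):=\sum_{i\in S}\xi_i$. Extend $S_t\cap[m]$, by a fixed rule, to a set $\tilde S_t\subseteq[m]$ of size $K$. By (3.1),
$$r(S_t)-s\le\frac sK\,\frac{\xi(\tilde S_t)}{1+V(S_t)}\le\frac sK\Big(\xi(\tilde S_t)+\frac1{16}\sum_i(-\xi_i)_+\Big).$$
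Similarly, every $S\subseteq[m]$ of size $K$ satisfies $r(S)-s\ge\frac sK\big(\xi(S)-\frac1{16}\sum_i(\xi_i)_+\big)$. Hence
$$\theta-r(S_t)\ge\frac{w_m}{25K}\Big(\max_{S\subseteq[m],\,|S|=K}\xi(S)-\xi(\tilde S_t)-\frac{\|\xi\|_1}{16}\Big).\tag{3.2}$$

We average (3.2) over three priors. In each prior, the perturbed coordinates $\xi_i$ are functions of independent variables $Z_i\sim\mathrm{Bernoulli}(p_i)$, and the other coordinates are zero. Let $\eta_i$ be the distance between the two values of $\xi_i$. Let $\mathbb P_{i,z}$ be the law of the history given $Z_i=z$, and let $N_i$ count the periods in which $i$ is offered.

Changing $v_i$ to $v_i'$ does not affect the law of a choice conditional on its being different from $i$. If $i\in S$ and $a:=1+V(S\setminus\{i\})$, the Bernoulli bound shows that the divergence of one observation is at most
$$\frac{a(v_i-v_i')^2}{(a+v_i)^2v_i'}\le\frac{(v_i-v_i')^2}{v_i'}\le 2v_i^0\eta_i^2.$$
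The chain rule and joint convexity of the divergence give
$$\mathrm{KL}(\mathbb P_{i,z}\|\mathbb P_{i,1-z})\le\frac{\eta_i^2\,\mathbb E_{i,z}[N_i]}{12T\epsilon_i^2}.\tag{3.3}$$

*The first term of $\Gamma$.* For $i\le d$, take $p_i=1/2$, $\eta_i=\min\{1,\epsilon_i\}$ and $\xi_i=\eta_i(Z_i-\frac12)$. At least $K$ coordinates are unperturbed and $d\le K$, so the maximum in (3.2) has mean $\sum_i\eta_i/4$.

By (3.3) and Pinsker's inequality, $\mathbb P_{i,0}$ and $\mathbb P_{i,1}$ are within total variation distance $1/4$. Therefore $\mathbb E[\xi(\tilde S_t)]\le\sum_i\eta_i/16$. Since $\|\xi\|_1=\sum_i\eta_i/2$, we obtain
$$\Delta^*(T)\ge\frac{Tw_m}{200K}\sum_{i\le d}\min\{1,\epsilon_i\}.\tag{3.4}$$

*A reduction for the second term.* The other two priors satisfy $\sum_ip_i=d$ and $p_i\le1/2$, and have a common perturbation size $\eta$. Put $Z_i:=0$ on unperturbed coordinates.

If $m\le2K$, we take $\xi_i=-\eta Z_i$ and $D_t:=[m]\setminus\tilde S_t$. If $m>2K$, we take $\xi_i=\eta Z_i$ and $D_t:=\tilde S_t$. In both cases $|D_t|=d$, and the bracket in (3.2) equals
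$$\eta\big(\min\{|Z|,d\}-Z(D_t)-|Z|/16\big),\qquad\text{where } |Z|:=\textstyle\sum_iZ_i.$$
The variable $|Z|$ has mean $d$ and variance at most $d$, so $\mathbb E\min\{|Z|,d\}\ge d-\sqrt d/2\ge d/2$. Consequently,
$$\mathbb E[Z(D_t)]\le\frac d4\ \text{ for all }t\quad\Longrightarrow\quad\Delta^*(T)\ge c\,\frac{Tw_m}{K}\,d\eta.\tag{3.5}$$
We also note that $\mathbb P_{i,0}\le2\mathbb P$, where $\mathbb P$ is the unconditional law. Summing over the perturbed coordinates gives
$$\sum_i\mathbb P_{i,0}(i\in D_t)\le2d,\qquad\sum_i\mathbb E_{i,0}[N_i]\le2KT.\tag{3.6}$$

*The second term when $m\le2K$.* Let $j$ attain the maximum defining $\beta$, and put $\lambda:=\log(j/d)$. If $\lambda<16$, then $\beta\le\sqrt{17}\,\epsilon_d$ and (3.4) suffices.

Otherwise, take $p_i=d/j=e^{-\lambda}$ for $i\le j$, and $\eta=\frac12\min\{1,\epsilon_j\sqrt\lambda\}$. Then $\eta\ge\frac14\min\{1,\beta\}$, and the divergences in (3.3) are at most $\lambda/48$. The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, with $f=\lambda\mathbf 1\{i\in D_t\}$, yields
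$$\lambda\,\mathbb P_{i,1}(i\in D_t)\le\lambda/48+e^\lambda\,\mathbb P_{i,0}(i\in D_t).$$
Multiply by $p_i/\lambda$, sum over $i$, and use (3.6). This gives $\mathbb E[Z(D_t)]\le d/48+2d/\lambda\le d/4$, so (3.5) applies.

*The second term when $m>2K$.* Now $d=K$. If $\beta^2<32\epsilon_{K+1}^2$, then (3.4) again suffices.

Otherwise, take $p_i=\epsilon_i^2/\beta^2\le1/32$ for $K<i\le m$, and $\eta=\frac12\min\{1,\beta\}$. By (3.3) and (3.6),
$$\sum_ip_i\,\mathrm{KL}(\mathbb P_{i,0}\|\mathbb P_{i,1})\le K/24.$$
The inequalities of Pinsker and Cauchy–Schwarz then give
$$\mathbb E[Z(D_t)]\le\sum_ip_i\,\mathbb P_{i,0}(i\in D_t)+\frac K{\sqrt{48}}\le\frac K{16}+\frac K{\sqrt{48}}\le\frac K4.$$
Thus (3.5) applies here too. Combining it with (3.4) proves the lemma. ∎

### 3.4. Step 3: The selection loss at a given revenue level

For the upper bound, fix an arbitrary $v\in[0,\infty)^N$. Given $y\in[0,1)$, let $m$ be the number of products with $w_i>y$. For $i\in[m]$ and $S\subseteq[m]$, define
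$$b_i:=\frac{w_i-y}{1-y}\in(0,w_i],\qquad B(S):=\sum_{i\in S}b_iv_i,\qquad B^*:=\max_{S\subseteq[m],\,|S|\le K}B(S).$$
The *selection loss* of a feasible $S\subseteq[m]$ is
$$L_y(S):=\frac{w_m}{\max\{w_m,B^*\}}\cdot\frac{B^*-B(S)}{1+V(S)}.$$
When $B^*>0$, the first factor equals $\min\{w_m,B^*\}/B^*$. The second part of the next lemma shows that a wrong guess is cheap when $g$ is small.

**Lemma 3.** *Let $S\subseteq[m]$ with $|S|\le K$.*

*(i) If $y\le\theta$, then $(y-r(S))_+\le L_y(S)$.*

*(ii) If $y>0$ and $y(1-y)\ge4g$, then*
$$\theta-r(S)\le2L_y(S)+\frac{8g\,|\theta-y|}{y(1-y)}.$$

*Proof.* (i) We may assume $y>0$. Applying (3.1) to an optimal assortment gives $(1-y)B^*\ge y$. Hence $y\le\min\{w_m,B^*\}$, and
$$y-r(S)=\frac{y-(1-y)B(S)}{1+V(S)}\le\frac{y\,(1-B(S)/B^*)}{1+V(S)}\le L_y(S).$$

(ii) If $\theta\le2g$, then $\theta\le y/2$. The last term of the claimed bound is then at least $4g$, and the claim follows. So assume $\theta>2g$.

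Every revenue satisfies $\min\{w_i,1-w_i\}\le2g$. Therefore $w_i\le2g$ for $i>m$, whereas $1-w_i\le2g$ and $w_i\ge b_i\ge1/2$ for $i\le m$. Put $\kappa:=2g|\theta-y|/(1-y)$. For $i\le m$,
$$|w_i-\theta-(1-\theta)b_i|=\frac{(1-w_i)|\theta-y|}{1-y}\le\kappa\le2\kappa b_i.\tag{3.7}$$
If $S^\circ$ is optimal, then (3.1) gives $\theta\le\sum_{i\in S^\circ\cap[m]}v_i(w_i-\theta)$. It follows that $\theta\le2B^*$ and that $\theta\le(1-\theta+2\kappa)B^*$. Using (3.7) once more,
$$\sum_{i\in S}v_i(w_i-\theta)\ge(1-\theta-2\kappa)B(S)\ge\theta\,\frac{B(S)}{B^*}-4\kappa V(S).$$
Since $\theta\le2\min\{w_m,B^*\}$, identity (3.1) gives $\theta-r(S)\le2L_y(S)+4\kappa$. ∎

### 3.5. Step 4: A rule with small selection loss

**Lemma 4.** *There is a universal constant $C_0$ with the following property. For every $y\in[0,1)$ and $n\in\mathbb N$, there is a rule $\mathrm{Select}(y,n)$ that offers feasible subsets of $[m]$ and satisfies, for all $v$,*
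$$\mathbb E\sum_{t=1}^nL_y(S_t)\le C_0\Psi(n).$$

*Proof.* If $m\le K$, the rule always offers $[m]$ and has no loss. Suppose $m>K$, and take $d,\epsilon_i,\beta,\Gamma$ from Section 2.

The rule works in *epochs*. In an epoch, one assortment $S$ of size $K$ is offered until a no-purchase occurs, which takes $1+V(S)$ periods on average. Let $S^{(l)}$ be the assortment of epoch $l$, and put
$$\tau:=\max\{w_m,B^*\}/K,\qquad\delta:=32\,\Gamma/d.$$
The number $\tau$ is used only in the analysis. The first $n$ periods lie within the first $n$ epochs, so it suffices to prove
$$\mathbb E\sum_{l=1}^n\big(B^*-B(S^{(l)})\big)\le Cn\tau d\delta.\tag{3.8}$$
We call $B^*-B(S^{(l)})$ the *gap* of epoch $l$.

A uniformly random $K$-subset of $[m]$ has expected gap at most $B^*(1-K/m)\le\tau d$. If $\delta>1/256$, the rule uses such subsets, and (3.8) holds. From now on assume $\delta\le1/256$. This implies $32\beta\le\delta$.

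*Parameters.* For $i\in[m]$, define
$$\delta_i:=\min\{1,\max\{\delta,32\epsilon_i\}\},\qquad n_i:=\begin{cases}n,&m\le2K,\\ n\min\{1,32\epsilon_i/\delta\}^2,&m>2K,\end{cases}$$
$$\omega_i:=n\epsilon_i^2=\frac{Kw_i}{w_m},\qquad h_i:=\frac{n_i\delta_i^2}{256\,\omega_i}.$$
These parameters have the following properties.

- **(P1)** The $\delta_i$ are nonincreasing, so any $d$ of them sum to at most $d\delta+32\sum_{i\le d}\min\{1,\epsilon_i\}\le2d\delta$. Also, $h_i\ge4$ whenever $\delta_i<1$.
- **(P2)** If $m\le2K$ and $i>d$, then $\delta_i=\delta$ and $h_i\ge4\log(ei/d)$. Hence $\sum_{i>d}e^{-h_i}\le d$.
- **(P3)** If $m>2K$, then $n_i\delta_i\le n(32\epsilon_i)^2/\delta$. Summing this over $i>K$, and using (P1) for $i\le K$, gives $\sum_{i\le m}n_i\delta_i\le3nd\delta$.

*The rule.* It begins with $\lceil n\delta/m\rceil$ cycles. Each cycle offers each of the $m$ cyclic intervals of length $K$ in $[m]$ for one epoch.

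Since $\epsilon_i^2\ge K/n$, we have $\beta^2\ge m/(2n)$, and so $m\le n\delta$. The initial cycles thus take at most $2n\delta$ epochs. Their average gap is at most $\tau d$, so they contribute at most $2n\tau d\delta$ to (3.8). Afterwards, every product has been offered in at least one epoch, and in at least $n\delta/2$ epochs if $m\le2K$.

Let $\bar X_i(k)$ be the average number of sales of $i$ over the first $k$ epochs in which it is offered. Define
$$\zeta_i(k):=\delta_i\max\{1,n_i/k\}^{2/3},\qquad I_i(k):=\frac{b_i\bar X_i(k)+w_m/K}{1-\zeta_i(k)},$$
with $I_i(k):=\infty$ if $\zeta_i(k)\ge1$. In every later epoch, the rule offers the $K$ products with the largest current indices $I_i$.

*Concentration.* Given the past, the number $X$ of sales of an offered product $i$ in an epoch is geometric on $\{0,1,\dots\}$ with mean $v_i$. To see this, disregard all choices other than $i$ and $0$. The successive counts of a fixed product are therefore i.i.d., and we extend them to an infinite sequence. We do not need independence between products.

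For $|u|\le1/(4(1+v_i))$, we have $|v_i(e^u-1)|\le\frac54v_i|u|\le\frac12$. Using $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$, we obtain
$$\log\mathbb Ee^{u(X-v_i)}=-uv_i-\log\big(1-v_i(e^u-1)\big)\le2v_i(1+v_i)u^2.$$
Put
$$\mu_i:=b_iv_i+\frac{w_m}K,\qquad\rho_i(k):=\frac{b_i(\bar X_i(k)-v_i)}{\mu_i},\qquad a_i:=\max\{1,\mu_i/\tau\},$$
so that $I_i(k)=\mu_i(1+\rho_i(k))/(1-\zeta_i(k))$ when $\zeta_i(k)<1$.

Let $\kappa_i:=b_i(1+v_i)/\mu_i$. The log moment generating function of $b_i(X-v_i)/\mu_i$ is at most $2\kappa_iu^2$ for $|u|\le1/(4\kappa_i)$. Moreover, $\kappa_i\le\omega_i+1\le2\omega_i$ and $\kappa_i\mu_i\le w_i+B^*\le2\omega_i\tau$. Thus $\kappa_i\le2\omega_i/a_i$.

Ville's inequality states that a nonnegative supermartingale started at $1$ reaches a level $A$ with probability at most $1/A$. Applying it to the exponential supermartingale with $u=\pm x/(4\kappa_i)$ gives, for either sign, real $k_0>0$ and $0\le x\le1$,
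$$\mathbb P\big(\pm\rho_i(k)\ge x\text{ for some }k\ge k_0\big)\le\exp\Big(-\frac{a_ik_0x^2}{16\,\omega_i}\Big).\tag{3.9}$$

*Decomposition of the gap.* Let $S^*\subseteq[m]$ have size $K$ and attain $B^*$. Define
$$U_i:=\sup_{k\ge1}\big(1-I_i(k)/\mu_i\big)_+,\qquad O_i(k):=\min\big\{1,(I_i(k)/\mu_i-1)_+\big\}.$$
We claim that an assortment $S$ chosen by the indices satisfies
$$B^*-B(S)\le\sum_{i\in S^*}\mu_iU_i+8\tau\sum_{j\in S\setminus S^*}O_j+2\tau\,|\{i\in S:I_i>2\mu_i\}|,\tag{3.10}$$
where $I_i$ and $O_j$ are evaluated at the current sample counts. Note that any $K$ of the $\mu_i$ sum to at most $2K\tau$. In particular, $\mu_j\le2\tau$ for $j\notin S^*$.

Suppose first that every index in $S$ exceeds $8\tau$. At least $K/2$ members of $S$ have $\mu_i\le4\tau$, so the last term in (3.10) is at least $K\tau\ge B^*$.

Otherwise, all indices outside $S$ are at most $8\tau$. Match each $i\in S^*\setminus S$ with a distinct $j\in S\setminus S^*$. Then
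$$\mu_i(1-U_i)\le I_i\le\min\{I_j,8\tau\}\le\mu_j+8\tau O_j.$$
The differences $\mu_i-\mu_j$ sum to the gap, so (3.10) follows. We now bound the total contribution of each of its three terms.

*The first term.* If $\delta_i=1$, then $U_i=0$. Let $\delta_i<1$. If $U_i>x\ge0$, then some $k$ satisfies $-\rho_i(k)>\max\{x,\zeta_i(k)\}$, and this maximum is below $1$. If $j\ge0$ is the smallest integer with $k\ge n_i8^{-j-1}$, then $\zeta_i(k)\ge4^j\delta_i$. A union bound over $j$ and (3.9) give
$$\mathbb P(U_i>x)\le\sum_{j\ge0}\exp\Big(-a_ih_i\big(8^{-j}x^2/\delta_i^2+2^j\big)\Big).$$
Integrating over $x$ yields $\mathbb EU_i\le C\delta_ie^{-a_ih_i}$. Since $\mu_i\le\tau a_i$, and $ae^{-ah}\le e^{-h}$ for $a,h\ge1$, we have $\mu_i\mathbb EU_i\le C\tau\delta_ie^{-h_i}$.

The sum of these bounds over $S^*$ is at most $C\tau d\delta$. This follows from (P1) if $m>2K$, since then $|S^*|=d$, and from (P1) and (P2) otherwise. Over $n$ epochs, the first term contributes at most $Cn\tau d\delta$.

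*The second term.* Considering $\zeta_i(k)\le\frac12$ and $\zeta_i(k)>\frac12$ separately gives
$$O_i(k)\le2\zeta_i(k)+2\min\{1,\rho_i(k)_+\}.$$
By (3.9) and (P1),
$$\mathbb E\sum_{k\ge1}\big(O_i(k)-4\delta_i\big)_+\le2\delta_i\sum_{k\le n_i}\Big(\frac{n_i}k\Big)^{2/3}+2\int_{\delta_i}^1\frac{16\,\omega_i}{x^2}\,dx\le8n_i\delta_i.\tag{3.11}$$
Each sample count of a product occurs in at most one epoch in which that product is offered. Also, $|S\setminus S^*|\le d$. The second term therefore contributes at most
$$8\tau\Big(8nd\delta+8\sum_{j\in[m]\setminus S^*}n_j\delta_j\Big)\le Cn\tau d\delta.$$
Here we used (P3) if $m>2K$. If $m\le2K$, the sum has exactly $d$ terms, and we used (P1).

*The third term.* Let $G_i$ count the epochs, among the first $n$ and after the initial cycles, in which $i$ is offered with $I_i>2\mu_i$. In these epochs $O_i=1$. If $\delta_i\le1/8$, then (3.11) gives $\mathbb EG_i\le16n_i\delta_i$. If $\delta_i>1/8$, then $n_i=n$, and the same bound follows from $G_i\le n$.

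By (P3) and (P1), this suffices for all products when $m>2K$, and for the products $i\le d$ when $m\le2K$.

Finally, let $m\le2K$ and $i>d$. After the initial cycles we have $k\ge n\delta/2$, so $\zeta_i(k)\le(4\delta)^{1/3}\le1/4$. Thus $I_i(k)>2\mu_i$ requires $\rho_i(k)>1/2$, and (3.9) gives
$$\mathbb EG_i\le ne^{-2h_i/\delta}\le n\delta e^{-h_i}.$$
By (P2), these bounds sum to at most $nd\delta$. This proves (3.8). ∎

### 3.6. Step 5: Testing a revenue level

In this step, assume $gT>1$, and put
$$\gamma:=g+\big(C_0\Psi(T)\big)^2/T.$$
The definition of $\Psi$ shows that $\Psi(n)/\sqrt n$ is nondecreasing. By Lemma 4, the rule $\mathrm{Select}(y,n)$ therefore satisfies
$$\mathbb E\sum_{t=1}^nL_y(S_t)\le\sqrt{\gamma n}\qquad(n\le T).\tag{3.12}$$

We parametrize the revenue levels so as to stabilize the variance. Let $R:=\sqrt{\gamma+1/4}$ and $\ell_0:=2\arcsin(1/(2R))<\pi$. For $x\in[0,\ell_0]$, define
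$$\phi(x):=\tfrac12+R\sin(x-\ell_0/2),\qquad\sigma(x):=\phi'(x)=\sqrt{\phi(x)(1-\phi(x))+\gamma}.$$
The function $\phi$ increases from $0$ to $1$, and $|\phi''|\le1/2$. The function $\sigma$ is concave and satisfies
$$\sigma(x)\ge\min\{x,\ell_0-x\}/\pi.\tag{3.13}$$
Put $x^*:=\phi^{-1}(\theta)$.

A *trial* at $x<\ell_0$ with horizon $n$ runs a fresh copy of $\mathrm{Select}(y,n)$, where $y=\phi(x)$. It stops and *fails* as soon as the shortfall
$$Q_t:=\sum_{t'=1}^t(y-w_{Y_{t'}})$$
exceeds $70\sigma(x)\sqrt n$. If this does not happen within $n$ periods, the trial stops and *succeeds*.

**Lemma 5.** *Suppose $n\le T$ and $\sigma(x)\sqrt n\ge1$. Let $z:=\sqrt n\,|x-x^*|$.*

*(i) If $x\le x^*$, the trial fails with probability at most $1/16$.*

*(ii) If $x>x^*$, the trial succeeds with probability at most $Ce^{-z/2}$.*

*(iii) The expected regret during the trial is at most $C\sqrt{\gamma n}\,(1+z^2)$.*

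*Proof.* Write $\sigma=\sigma(x)$. For the analysis, let the selection rule run for all $n$ periods, even after a failure.

A variable $W\in[0,1]$ with mean $r$ has variance at most $r(1-r)\le a(1-a)+|r-a|$, for any $a\in[0,1]$. Since $e^b\le1+b+b^2$ for $|b|\le1$, it follows that
$$\log\mathbb Ee^{u(W-a)}\le2\big(u(r-a)\big)_++u^2a(1-a)\qquad(|u|\le1).\tag{3.14}$$

(i) Let $u:=1/(\sigma\sqrt n)$. By (3.14) and Lemma 3(i),
$$M_t:=\exp\Big(uQ_t-2u\sum_{t'\le t}L_y(S_{t'})-\frac tn\Big)$$
is a supermartingale. By (3.12) and $\sigma\ge\sqrt\gamma$, the variable $u\sum_{t\le n}L_y(S_t)$ has mean at most $1$. It thus exceeds $32$ with probability at most $1/32$. Outside that event, failure forces $M_t>e^5$ for some $t$. By Ville's inequality, the failure probability is at most $1/32+e^{-5}\le1/16$.

(ii) Let $\bar\sigma:=\max\{\sigma(x),\sigma(x^*)\}$ and $u:=1/(\bar\sigma\sqrt n)$. Concavity gives $y-\theta\ge\bar\sigma(x-x^*)/2$. Success therefore implies
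$$u\sum_{t\le n}(w_{Y_t}-\theta)\ge z/2-70.$$
Since $r(S_t)\le\theta$, inequality (3.14) with $a=\theta$ shows that the exponential of the left side has mean at most $e$. By Markov's inequality, the success probability is at most $e^{71-z/2}$.

(iii) Taylor's theorem and $\sigma\sqrt n\ge1$ give
$$n|\theta-y|\le\sigma\sqrt n\,(z+z^2).$$
Suppose first that $y(1-y)<4\gamma$, so that $\sigma^2\le5\gamma$. Let $\nu\le n$ be the length of the trial. By optional stopping, its expected regret equals
$$(\theta-y)\,\mathbb E\nu+\mathbb EQ_\nu\le n|\theta-y|+70\sigma\sqrt n+1\le C\sqrt{\gamma n}\,(1+z^2).$$
Otherwise, $y(1-y)\ge4g$ and $y(1-y)\ge\frac45\sigma^2$. By Lemma 3(ii) and (3.12), the expected regret is at most
$$2\sqrt{\gamma n}+\frac{10\gamma}{\sigma^2}\,n|\theta-y|\le C\sqrt{\gamma n}\,(1+z^2),$$
where we used $\sigma\ge\sqrt\gamma$. ∎

### 3.7. Step 6: Proving the main result

*Proof of Theorem 1.* Lemmas 1 and 2 give the lower bound.

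For the upper bound, suppose first that $gT\le1$. If $g>1/16$, every policy has regret at most $T\le16gT$. If $g\le1/16$, use $\mathrm{Select}(1/2,T)$. By Lemmas 3(ii) and 4, its regret is at most $2C_0\Psi(T)+16gT$. We may therefore assume $gT>1$ and use the notation of Step 5.

*The policy.* Let $\ell_k:=2^{-k}\ell_0$, and let $k^*$ be the smallest $k\ge0$ with $16/\ell_k^2\ge T$. For $0\le k\le k^*$, put
$$T_k:=\min\{T,\lceil16/\ell_k^2\rceil\},\qquad q_k:=k^*-k+1.$$
Then $T_{k^*}=T$, and
$$T_k\le32\cdot4^{-q_k}T,\qquad\ell_k\sqrt{T_k}\le6,\qquad\ell_k\sqrt{T_k}\ge4\ \text{ if }k<k^*.\tag{3.15}$$

The policy keeps a number $\bar x$, initially $\ell_0$, and passes through stages $k=0,\dots,k^*$. Stage $k$ proceeds as follows.

1. Visit the point $x:=\bar x-\ell_k$. If $x=0$ and $k<k^*$, end the stage.
2. Otherwise, run up to $q_k$ trials at $x$ with horizon $T_k$, and end the stage at the first success.
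3. If all $q_k$ trials fail, *reject* $x$, set $\bar x:=x$, and return to 1.

A trial at $0$ cannot fail, so $\bar x$ is always a positive multiple of the current $\ell_k$, and every stage ends. All trials satisfy the assumptions of Lemma 5. For $k<k^*$ this follows from (3.13) and (3.15), and for $k=k^*$ it follows from $\gamma T>1$.

The last successful trial lasts $T$ periods, so the procedure covers the horizon. The policy stops it at time $T$. Since the regret of each period is nonnegative, it suffices to bound the regret of the complete procedure.

*Distance of the visited points from $x^*$.* Let $J_k$ be the largest value of $|x-x^*|/\ell_k$ over the points visited in stage $k$. We claim that
$$\mathbb E(1+J_k)^3\le Cq_k.\tag{3.16}$$

Consider first the points below $x^*$. Let $F_j$ count the rejected points $x\le x^*$ in stage $j$. A stage ends at its first point that is not rejected, so Lemma 5(i) gives $\mathbb P(F_j\ge f)\le16^{-q_jf}$ for $f\in\mathbb N$. Hence $(\mathbb EF_j^3)^{1/3}\le C\,16^{-q_j/3}$.

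Only these rejections can increase $(x^*-\bar x)_+$, and each does so by at most $\ell_j$. Every point visited in stage $k$ therefore satisfies
$$\frac{(x^*-x)_+}{\ell_k}\le1+\sum_{j\le k}2^{k-j}F_j.$$
Since $k-j<q_j$, Minkowski's inequality bounds the $L^3$ norm of the right side by $1+C\sum_{q\ge1}(2\cdot16^{-1/3})^q\le C$.

Now consider the points above $x^*$. Stage $0$ visits only the point $0$. For $k\ge1$, let $\hat x$ be the point at which stage $k-1$ ended. All points visited in stage $k$ are at most $\hat x+\ell_k$. For a multiple $x>x^*$ of $\ell_{k-1}$, Lemma 5(ii) and (3.15) give
$$\mathbb P(\hat x=x)\le Cq_{k-1}\exp\big(-2(x-x^*)/\ell_{k-1}\big).$$
Summing over these multiples shows that the third moment of $(\hat x-x^*)_+/\ell_k$ is at most $Cq_{k-1}\le2Cq_k$. This proves (3.16).

*The total regret.* Stage $k$ contains at most $q_k(2J_k+1)$ trials, and each has $z\le6J_k$. Apply Lemma 5(iii) conditionally at the start of each trial. By (3.15) and (3.16), the expected regret is at most
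$$C\sum_{k=0}^{k^*}q_k\sqrt{\gamma T_k}\;\mathbb E(1+J_k)^3\le C\sqrt{\gamma T}\sum_{q\ge1}q^22^{-q}\le C\big(\sqrt{gT}+\Psi(T)\big).$$
Since $gT>1$, the right side equals $C\Phi(T)$. ∎

*Proof of Corollary 1.* (i) We have $\epsilon_i\ge\sqrt{K/T}$ and $T\ge N$. If $m\le2K$, the first term of $\Gamma$ gives $\Psi_m(T)\ge w_m(m-K)\sqrt{T/K}$. If $m>2K$, the second term gives $\Psi_m(T)\ge w_m\sqrt{(m-K)T}$. Both imply the lower bound.

For the upper bound, the inequality $\log(ex)\le x$ shows that
$$\epsilon_i\le\epsilon\ \text{ for all }i\quad\Longrightarrow\quad\Gamma\le3\epsilon\sqrt{K(m-K)}.\tag{3.17}$$
Taking $\epsilon=\epsilon_1$ gives $\Psi_m(T)\le3\sqrt{Tw_m(m-K)}$. It remains to note that $g\le1/4$.

(ii) The lower bound is (i) with $m=N$. If $w_2=\dots=w_N$, then $g\le w_N$ and $\epsilon_i=\sqrt{K/T}$ for $i\ge2$. Treating $i=1$ separately in (3.17) gives
$$\Phi(T)\le2\sqrt{w_NT}+3w_N\sqrt{NT},$$
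which is at most $5w_N\sqrt{NT}$ when $w_N\ge1/N$.

(iii) Let $\alpha\le1/2$. The lower bound follows from (ii). Substituting $\epsilon_i=\epsilon_1i^{-\alpha/2}$ gives $\Gamma\le C\epsilon_1\sqrt{Km^{1-\alpha}}$ in both cases of the definition of $\beta$. Hence $\Psi_m(T)\le Cm^{1/2-\alpha}\sqrt T$.

Let $\alpha>1/2$. The quantity $\Psi_m(T)$ is nondecreasing in each revenue, so comparison with $\alpha=1/2$ gives $\Phi(T)\le C\sqrt T$. Conversely, $\Phi(T)\ge g\sqrt T\ge2^{-\alpha}(1-2^{-\alpha})\sqrt T$. ∎
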